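# A Short Proof of the Direct Algorithms for Checking Consistency and Making Inferences from Conditional Probability Assessments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $k$ conditional lower probabilities or previsions are assessed on a finite possibility space. Walley, Pelessoni and Vicig showed that at most $k$ linear programs decide whether the assessments avoid uniform loss, and that at most $k+1$ compute a value of their natural extension, even when conditioning events may have probability zero. We give a short, self-contained proof of these results. The assessments order the gambles, and an inference conditional on $B$ needs only the assessments whose conditioning events lie below a multiple of $B$ in this ordering. With that description, the linear programming formula follows from one chain of inequalities, and the iteration is justified by adding one fixed vector to an optimal solution. The proof uses no duality, no parametric programming and no coherence properties of the natural extension.

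*Key words:* avoiding uniform loss; conditional probability; imprecise probability; linear programming; natural extension; zero probability

## 1 Introduction

### 1.1 The two problems

A subject who states finitely many conditional lower probabilities $\underline P(A_i|B_i)=c_i$ $(i=1,\dots,k)$ faces two questions.

*The consistency problem:* can bets that are acceptable according to these statements be combined so that she loses whenever any of them takes place?

*The inference problem:* up to what rate do the statements commit her to betting on $A$ conditional on $B$?

Each question leads to a system of inequalities that is linear except for a small positive margin $\varepsilon$ in the betting rates. When conditioning events may have probability zero, putting $\varepsilon=0$ can change the answer.

The main theorem of Walley, Pelessoni and Vicig [14,15] removes this obstacle. A sequence of at most $k$ linear programs selects a subset $I$ of the assessments, and the inference is obtained exactly by using only that subset and putting $\varepsilon=0$. In the report [14], whose numbering we follow, this result consists of Lemmas 5 and 6 and the correctness of Algorithm 4. Its counterpart for consistency is the correctness of Algorithm 2. We reprove all of these statements from the definitions.

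### 1.2 A numerical example

**Example 1** *Let $\Omega=\{\omega_1,\omega_2,\omega_3,\omega_4\}$, and suppose that*

$$\underline P(\omega_1|\{\omega_1,\omega_2\})=\tfrac14,\qquad \underline P(\omega_3|\{\omega_2,\omega_3\})=1,\qquad \underline P(\omega_4|\{\omega_3,\omega_4\})=1 .$$

*Take $A=\{\omega_1\}$ and $B=\{\omega_1,\omega_2\}$. The second assessment forces $\omega_2$ to have probability zero, and a calculation with $\varepsilon=0$ concludes that $A$ has probability $1$ given $B$. But $B$ may have probability zero too, and we shall see that the correct lower probability is $1/4$.*

### 1.3 A more general version of the problems

It costs nothing to replace the events $A_i$ and $A$ by *gambles* $X_i$ and $X$, meaning real functions on $\Omega$. We therefore take the assessments to be lower previsions $\underline P(X_i|B_i)=c_i$, with real $c_i$ and non-empty $B_i$. An upper prevision is entered as a lower prevision of $-X_i$, and a precise prevision as two lower previsions.

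Throughout, $\Omega$ is finite. For finitely many events or simple random variables this is no restriction, because $\Omega$ can be replaced by the partition they generate.

### 1.4 Previous work on the problems

The problems go back to Boole [3]. Their unconditional versions were solved by de Finetti [7] and, in the language of linear programming, by Hailperin [8]. Methods that allow zero probabilities and work with unknown probability distributions can be found in [2,4,9]; see also Cozman [6]. The direct method of [14,15] works with the stakes of bets instead. Couso and Moral [5] studied related questions for sets of desirable gambles, and Quaeghebeur's CONEstrip algorithm [10,11] extends the iteration to finitely generated cones that need be neither open nor closed.

The closest earlier argument is that of [14]. There $I$ is defined as the largest set for which a certain natural extension is positive. The formula for the inference is derived from a second characterization of natural extension (Lemma 3) and a continuity result (Lemma 7). The further descriptions of $I$ (Lemma 6) use coherence of the natural extension, including a product inequality, and for the coherence properties the reader is sent to a separate manuscript. The iteration is justified by three more properties of its linear program, among them integrality of the optimal auxiliary variables.

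Our proof replaces these auxiliary results by one elementary lemma about an ordering of gambles. Its ingredients are not new:

- The ordering comes from the cone of acceptable gambles of Williams [16] and Walley [13].
- Comparison with multiples of a fixed element is the usual notion of an order unit [1]. For events, it is close in spirit to the zero-layers of [4].
- The ideas of adding two feasible solutions, and of paying for the margin $\varepsilon$ with a small bet on $B$, both occur in [14], in property (iii) of subsection 2.3 and in Lemma 7.

The contribution is to *define* $I$ through the ordering, which makes each remaining step a few lines long. The algorithms are those of [14]. Our step-by-step comparison is with that report only, as the full texts of [5,10,11,15] were not available to us.

### 1.5 Outline of the paper

Section 2 introduces the ordering, proves that the iteration finds $I$, and solves the consistency problem. Section 3 identifies $I$ with the set used in [14] and proves the main result, Theorem 2. Section 4 contains some concluding remarks.

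The only outside fact we use is that a feasible linear program whose objective is bounded above attains its maximum [12].

### 1.6 Notation

Events are identified with their indicator functions, and $\le$ between gambles holds pointwise. Put $K=\{1,\dots,k\}$, where $k\ge1$, and $B_J=\bigcup_{i\in J}B_i$ for $J\subseteq K$. Empty sums are zero. The marginal gambles are $G_i=B_i(X_i-c_i)$. For a vector of stakes $\boldsymbol\lambda\ge\mathbf 0$ and a margin $\varepsilon\ge0$, write

$$W(\boldsymbol\lambda,\varepsilon)=\sum_{i\in K}\lambda_i(G_i+\varepsilon B_i).$$

This gamble is non-decreasing in $\varepsilon$. The *support* of $\boldsymbol\lambda$ is $\{i:\lambda_i>0\}$.

## 2 The consistency problem

### 2.1 Avoiding uniform loss

The assessments *incur uniform loss* if

$$W(\boldsymbol\lambda,\varepsilon)\le0\quad\text{for some }\varepsilon>0\text{ and some non-zero }\boldsymbol\lambda\ge\mathbf0. \tag{1}$$

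Otherwise they *avoid uniform loss* (AUL). We do not assume AUL unless we say so.

### 2.2 Ordering the gambles

Write $Y\preceq Z$ when

$$Y+W(\boldsymbol\lambda,\varepsilon)\le Z\quad\text{for some }\boldsymbol\lambda\ge\mathbf0\text{ and }\varepsilon>0 .$$

In words, the assessments commit the subject to giving up $Y$ in exchange for $Z$. Three rules follow at once.

(R1) If $Y\le Z$ then $Y\preceq Z$. (Take $\boldsymbol\lambda=\mathbf0$.)

(R2) If $a\ge0$ and $t>0$ then $0\preceq aG_i+tB_i$. (Stake $a$ on the $i$th bet, with $\varepsilon a\le t$.)

(R3) Relations $\preceq$ can be added, and multiplied by non-negative numbers. (To add two, add the stakes and keep the smaller margin.) Since $Y\preceq Z$ depends only on $Z-Y$, the ordering is also transitive.

Fix an event $B$, which may be empty. Call a gamble $Y$ *controlled by $B$* if $Y\preceq mB$ for some $m>0$. By (R3), non-negative combinations of controlled gambles are controlled, and so is any gamble that lies below a controlled one in the ordering. By (R1) and finiteness of $\Omega$, every gamble that is non-positive on $B^c$ is controlled. Define

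$$I(B)=\{i\in K: B_i\text{ is controlled by }B\}. \tag{2}$$

**Lemma 1** *Let $B$ be any event and $I=I(B)$.*

*(a) Let $J\subseteq K$, and let $\lambda_i\ge0$ and $\tau_i>0$ for $i\in J$. If $\sum_{i\in J}(\lambda_iG_i+\tau_iB_i)\le0$ on $B^c$, then $J\subseteq I$. In particular, if $\boldsymbol\lambda\ge\mathbf0$, $\varepsilon>0$ and $W(\boldsymbol\lambda,\varepsilon)\le0$ on $B^c$, then $\boldsymbol\lambda$ vanishes outside $I$.*

*(b) There is $\boldsymbol\rho\ge\mathbf0$, vanishing outside $I$, such that*

$$\sum_{i\in I}(\rho_iG_i+B_i)\le0\quad\text{on }B^c. \tag{3}$$

**PROOF.** (a) Call the sum $Y$. It is controlled, being non-positive on $B^c$. For $j\in J$, the gamble $Y-\frac12\tau_jB_j$ is a sum of terms of the form in (R2). Hence $\frac12\tau_jB_j\preceq Y$, so $B_j$ is controlled. For the last statement, take $J$ to be the support of $\boldsymbol\lambda$ and $\tau_i=\varepsilon\lambda_i$.

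(b) The gamble $\sum_{i\in I}B_i$ is controlled, so $\sum_{i\in I}B_i+W(\boldsymbol\rho,\varepsilon)\le mB$ for some $\boldsymbol\rho\ge\mathbf0$ and $\varepsilon,m>0$. Then $W(\boldsymbol\rho,\varepsilon)\le0$ on $B^c$, so $\boldsymbol\rho$ vanishes outside $I$ by (a). Dropping the non-negative terms $\varepsilon\rho_iB_i$ gives (3). ♢

### 2.3 An algorithm for checking consistency

The following iteration takes an event $B$ as input. It is common to Algorithms 2 and 4 of [14].

**Algorithm 1**

(a) Start with $J=K$.

(b) Find any optimal solution of the linear program

$$\begin{aligned}&\text{maximise}&&\sum_{i\in J}\tau_i\\ &\text{subject to}&&\lambda_i\ge0,\quad 0\le\tau_i\le1\quad(i\in J)\\ &\text{and}&&\sum_{i\in J}(\lambda_iG_i+\tau_iB_i)\le0\quad\text{on }B^c.\end{aligned} \tag{4}$$

(c) Delete from $J$ every index with $\tau_i<1$. Stop if nothing was deleted or nothing remains. Otherwise repeat (b).

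Program (4) always has an optimal solution, since zero is feasible and the objective is at most $k$.

**Lemma 2** *For every event $B$, Algorithm 1 solves at most $k$ linear programs and stops with $J=I(B)$.*

**PROOF.** Write $I=I(B)$. Suppose that $J\supseteq I$, as is true at the start, and let $(\boldsymbol\lambda,\boldsymbol\tau)$ be optimal in (4). For each $i\in I$, add $\rho_i$ to $\lambda_i$ and raise $\tau_i$ to $1$. The left side of the last constraint changes by at most $\sum_{i\in I}(\rho_iG_i+B_i)$, so the new point is feasible by (3). Optimality therefore implies that $\tau_i$ was already $1$ for all $i\in I$. Thus $J\supseteq I$ at every stage.

Each repetition of (b) uses a strictly smaller non-empty set, so there are at most $k$ programs. At the end, either $J$ is empty or (4) holds with every $\tau_i=1$. By Lemma 1(a), $J\subseteq I$. ♢

The consistency problem is the case $B=\emptyset$.

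**Theorem 1** *The assessments AUL if and only if $I(\emptyset)$ is empty, so Algorithm 1 decides AUL with at most $k$ linear programs. If $I(\emptyset)$ is non-empty, it is the largest support of a vector $\boldsymbol\lambda$ satisfying (1).*

**PROOF.** By Lemma 1(a), the support of any $\boldsymbol\lambda$ satisfying (1) is a non-empty subset of $I=I(\emptyset)$. Conversely, suppose that $I$ is non-empty. Take $\boldsymbol\rho$ from Lemma 1(b), and put $\lambda_i=\rho_i+\varepsilon$ for $i\in I$ and $\lambda_i=0$ otherwise. Since $G_i$ is bounded and vanishes outside $B_i$, for small $\varepsilon>0$ we have $\lambda_i(G_i+\varepsilon B_i)\le\rho_iG_i+B_i$ for all $i\in I$. By (3), this $\boldsymbol\lambda$ satisfies (1), and its support is $I$. ♢

**Example 2** *In Example 1 the marginal gambles, listed by their values at $\omega_1,\dots,\omega_4$, are*

$$G_1=(\tfrac34,-\tfrac14,0,0),\qquad G_2=(0,-1,0,0),\qquad G_3=(0,0,-1,0).$$

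*Run Algorithm 1 with $B=\emptyset$. The constraints at $\omega_1$ and $\omega_4$ force $\tau_1=\tau_3=0$, while $\tau_2=1$ is achieved with $\boldsymbol\lambda=(0,1,1)$. In the second program $J=\{2\}$, and the constraint at $\omega_3$ forces $\tau_2=0$. Nothing remains, so the assessments AUL.*

## 3 The inference problem

### 3.1 Natural extension

Let $B$ be non-empty. The *natural extension* $\underline E(X|B)$ is the supremum of the numbers $\mu$ for which

$$W(\boldsymbol\lambda,\varepsilon)\le B(X-\mu)\quad\text{for some }\boldsymbol\lambda\ge\mathbf0\text{ and }\varepsilon>0. \tag{5}$$

Equivalently, $\underline E(X|B)=\sup\{\mu:\mu B\preceq BX\}$.

The next lemma shows that $I(B)$ is the set used in [14]. Condition (a) gives the definition in Lemma 5 of that report, and conditions (b)–(d) give the three characterizations in its Lemma 6.

**Lemma 3** *Let $B$ be non-empty and $J\subseteq K$. Each of the following is equivalent to $J\subseteq I(B)$:*

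*(a) $\underline E(B|B\cup B_J)>0$;*

*(b) $\underline E(B|B\cup B_i)>0$ for every $i\in J$.*

*Also, $I(B)$ is the largest set $J$ that satisfies either of the following:*

*(c) $\sum_{i\in J}(\lambda_iG_i+B_i)\le0$ on $B^c$, for some $\boldsymbol\lambda\ge\mathbf0$;*

*(d) $\sum_{i\in J}\lambda_iG_i<0$ at every point of $B_J\cap B^c$, for some $\boldsymbol\lambda\ge\mathbf0$.*

**PROOF.** Let $D=B\cup B_J$. As $DB=B$, condition (a) says that $\mu D\preceq B$ for some $\mu>0$, that is, $D$ is controlled by $B$. Since $B_j\le D\le B+\sum_{i\in J}B_i$ for $j\in J$, this holds if and only if $J\subseteq I(B)$. Taking $J$ to be a singleton gives the statement about (b).

The statement about (c) follows from the two parts of Lemma 1. Finally, the sums in (c) and (d) vanish outside $B_J$, and $1\le\sum_{i\in J}B_i\le k$ on $B_J$. So (c) implies (d), and (d) implies (c) when $\boldsymbol\lambda$ is multiplied by a large constant. ♢

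### 3.2 An algorithm for computing natural extension

**Algorithm 2** (Algorithm 4 of [14])

(a) Apply Algorithm 1 to $B$, obtaining $I=I(B)$.

(b) Return the value of the linear program

$$\begin{aligned}&\text{maximise}&&\mu\\ &\text{subject to}&&\lambda_i\ge0\quad(i\in I)\\ &\text{and}&&\sum_{i\in I}\lambda_iG_i\le B(X-\mu).\end{aligned} \tag{6}$$

This program is feasible: take $\boldsymbol\lambda=\mathbf0$ and $\mu=\min_BX$. Its value is understood to be $+\infty$ if it is unbounded.

**Theorem 2** *For any $k$ assessments on a finite space, any gamble $X$ and any non-empty event $B$, the value of (6) is $\underline E(X|B)$. Hence Algorithm 2 computes $\underline E(X|B)$ exactly, with at most $k+1$ linear programs. If the assessments AUL, the value is finite and is attained in (6).*

**PROOF.** Suppose that $(\mu,\boldsymbol\lambda,\varepsilon)$ satisfies (5). Then $W(\boldsymbol\lambda,\varepsilon)\le0$ on $B^c$, so $\boldsymbol\lambda$ vanishes outside $I$ by Lemma 1(a). Dropping the terms $\varepsilon\lambda_iB_i$ shows that $(\mu,\boldsymbol\lambda)$ is feasible in (6).

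Conversely, let $(\mu,\boldsymbol\lambda)$ be feasible in (6). By the definition of $I$, there is $m>0$ with $\sum_{i\in I}\lambda_iB_i\preceq mB$. For every $\varepsilon>0$,

$$0\ \preceq\ \sum_{i\in I}\lambda_iG_i+\varepsilon\sum_{i\in I}\lambda_iB_i\ \preceq\ B(X-\mu)+\varepsilon mB. \tag{7}$$

Thus $\underline E(X|B)\ge\mu-\varepsilon m$ for every $\varepsilon>0$, and so $\underline E(X|B)\ge\mu$. This proves the equality, and Lemma 2 gives the number of programs.

If (5) holds with $\mu>\max_BX$, then $W(\boldsymbol\lambda,\varepsilon)$ is non-positive everywhere and negative on $B$, so $\boldsymbol\lambda\ne\mathbf0$ and (1) holds. Under AUL, therefore, (6) is bounded above by $\max_BX$ and attains its maximum. ♢

Algorithm 5 of [14] starts from a solution $\boldsymbol\lambda$ of (5) and fixes $\tau_i=1$ on its support. It is correct for the same reasons. That support lies in $I$ by Lemma 1(a), so by the proof of Lemma 2 the extra constraints exclude no optimal solution of (4). If only the fixed indices remain in $J$, then $J=I$ and the iteration can stop.

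**Example 3** *Return to Example 1, with $B=\{\omega_1,\omega_2\}$. On $B^c$ the constraints of (4) are $\tau_2+\tau_3\le\lambda_3$ and $\tau_3\le0$, so the first program deletes only index $3$. The second has the constraint $\tau_2\le0$ and deletes index $2$. The third deletes nothing, and $I=\{1\}$.*

*Program (6) now reads $\frac34\lambda_1\le1-\mu$ and $-\frac14\lambda_1\le-\mu$, which gives $\underline E(A|B)=\frac14$. Had index $2$ been kept, $\lambda_1=0$ and $\lambda_2=1$ would have given the wrong value $\mu=1$. The algorithm uses all $k+1=4$ programs here.*

### 3.3 Using a fixed margin

For fixed $\varepsilon\ge0$, let $\mu^*(\varepsilon)$ be the supremum of $\mu$ subject to $W(\boldsymbol\lambda,\varepsilon)\le B(X-\mu)$ and $\boldsymbol\lambda\ge\mathbf0$. This is the value of a single linear program. Part (a) below is Lemma 7 of [14], which here follows from the main theorem instead of being used to prove it. Part (b) bounds the error of Algorithm 3 of [14].

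**Corollary 1** *Let $B$ be non-empty.*

*(a) If $\underline E(B|B\cup B_K)>0$, or if $\underline E(B|\Omega)>0$, then $\underline E(X|B)=\mu^*(0)$.*

*(b) If the assessments AUL, there are $m,\varepsilon_0>0$, depending on the assessments and on $X$ and $B$, such that*

$$\underline E(X|B)-m\varepsilon\le\mu^*(\varepsilon)\le\underline E(X|B)\qquad(0<\varepsilon\le\varepsilon_0).$$

**PROOF.** (a) The first hypothesis gives $I(B)=K$ by Lemma 3. The second says that $\Omega$ is controlled by $B$, which also gives $I(B)=K$. Then (6) is the program defining $\mu^*(0)$.

(b) The upper bound holds by (5). Let $(\mu,\boldsymbol\lambda)$ be optimal in (6), with $\boldsymbol\lambda$ extended by zero outside $I$. Since $\sum_i\lambda_iB_i$ is controlled, $\sum_i\lambda_iB_i+W(\boldsymbol\sigma,\varepsilon_0)\le mB$ for some $\boldsymbol\sigma\ge\mathbf0$ and $\varepsilon_0,m>0$. For $0<\varepsilon\le\varepsilon_0$,

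$$W(\boldsymbol\lambda+\varepsilon\boldsymbol\sigma,\varepsilon)=\sum_i\lambda_iG_i+\varepsilon\Big[\sum_i\lambda_iB_i+W(\boldsymbol\sigma,\varepsilon)\Big]\le B(X-\mu+m\varepsilon).$$

Hence $\mu^*(\varepsilon)\ge\mu-m\varepsilon$, and $\mu=\underline E(X|B)$ by Theorem 2. ♢

## 4 Conclusions

The correctness of the direct algorithms comes down to three observations about the set $I(B)$.

(a) **Only these assessments can be used.** A combination of bets with a positive margin that is non-positive outside $B$ has its support in $I(B)$, by Lemma 1(a).

(b) **For these assessments the margin can be removed.** By (7), its cost is covered by an arbitrarily small change in the betting rate conditional on $B$.

(c) **The iteration never deletes them.** Otherwise the vector $\boldsymbol\rho$ in (3) would improve an optimal solution of (4).

Consistency is the special case in which $B$ is empty. The argument is confined to finitely many assessments. It does not address infinite families, where conglomerability becomes an issue, or judgements of independence.
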